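# Universal Schedules for Action-Deterministic Security Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy goals of security protocols are commonly stated as trace equivalences, and checking them means going through the interleavings of protocol sessions. For action-deterministic processes, Baelde, Delaune and Hirschi showed that one representative of each class of equivalent traces is enough. This may still leave $n^{\Omega(n)}$ interleavings of $n$ sessions.

We show that, for action-deterministic processes, a number of interleavings independent of $n$ detects every attack with $n$ sessions. A single interleaving suffices when all inputs occur under replication. These interleavings open additional sessions, but for a fixed protocol their length is polynomial in $n$. They depend only on the control structure of the protocol. Among families of interleavings with this property, their number is minimal. Their total length is optimal up to a constant factor when replications are not nested, and up to a polylogarithmic factor in general.

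## 1 Introduction

Anonymity, unlinkability and strong secrecy all say that an attacker who controls the network cannot tell two systems apart. In the applied $\pi$-calculus [1], this is expressed by trace equivalence. Tools such as Apte and DeepSec [9] decide it for a bounded number of sessions. They enumerate the orders in which the attacker may schedule the participants, and rely on constraint solving to account for messages. The number of these orders is a major obstacle.

Baelde, Delaune and Hirschi [4] addressed it by partial order reduction (POR). They consider action-deterministic processes with arbitrary primitives, else branches and replication. They prove that trace equivalence can be checked in a *reduced semantics*, which keeps one order of execution for each class of traces modulo permutations and changes of recipes. Later work lifted the determinism assumption [6] and added symmetry reductions [8]. All these techniques work within the given sessions. Already for one role that answers two messages, the reduced semantics explores $n^{\Omega(n)}$ interleavings of $n$ sessions (Proposition 28).

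*Contributions.* We strengthen the equivalence theorem of [4] by going below one trace per class. A long execution contains many inequivalent short ones, and we show that checking it settles all of them. Replication supplies the sessions needed to build such executions.

We keep the model and the action-determinism hypothesis of [4], and assume that the signature has a constant. The control structure of a process determines three numbers: the number $K$ of orders of its unreplicated blocks, the nesting depth $\nu$ of its replications, and a degree $D$. Without nesting, $D$ is the number of blocks in the largest replicated role. Asymptotic constants depend on the control structure only.

- All attacks with $n$ sessions are detected along $K$ fixed schedules of length $O(n^D)$ (Theorem 22). If all inputs occur under replication, then $K=1$, and one infinite schedule characterises trace equivalence (Corollary 23).
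- For $\nu\ge1$ and attacks of causal depth at most $h\le n$, the length drops to $O(nh^{D-1}\log^{\nu-1}n)$.
- For every control structure, schedules that are chosen without looking at messages cannot do much better. They must be at least $K$ in number, and the length bound is tight up to a polylogarithmic factor, which disappears when $\nu=1$. Both claims hold above a small threshold on $h$ (Theorem 26).
- For $\nu=1$, we determine up to a factor $2^{O(n)}$ how many such schedules are needed when each may open $N$ sessions, for $n\le N\le n^D$ (Theorem 29).

The gain concerns the number and total length of interleavings, and we make no claim about the running time of constraint solvers. The gain also requires replication: without it, our schedules are the compressed interleavings of [4].

*Outline.* Section 2 recalls the model, and Section 3 adapts the annotations and blocks of [4]. Section 4 constructs the schedules, and Section 5 proves lower bounds. Section 6 compares and combines our technique with the reduced semantics. Related work is the subject of Section 7, and Section 8 concludes. Proofs that are omitted or sketched in the body are given in full in the appendices.

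## 2 Model for security protocols

We use the calculus of [4], in which all communication goes through the attacker. We perform its silent steps eagerly, which affects neither observable traces nor frames.

### 2.1 Syntax

We fix disjoint infinite sets of channels $a,c$, names $m$, variables $x,y$ and handles $w$. The signature contains a constant $\mathsf{ok}$. It comes with an equational theory $\mathsf E$, generated as usual by equations without names. *Messages* are terms over names, and *recipes* are terms over handles. Processes are given by

$$P,Q ::= 0 \;\mid\; (P\,|\,Q) \;\mid\; \mathtt{in}(c,x).P \;\mid\; \mathtt{out}(c,u).P \;\mid\; \mathtt{if}\ u=u'\ \mathtt{then}\ P\ \mathtt{else}\ Q \;\mid\; {!}^{a}_{\vec c,\vec m}P,$$

where $u,u'$ are terms over names and variables. The last construct offers any number of copies of $P$. Each copy has new names $\vec m$, and new channels $\vec c$ that are announced on $a$.

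**Example 1.** The following process replicates a role that answers $d$ requests with nonces:

$$L_d={!}^{a}_{c,\,m_1\dots m_d}\ \mathtt{in}(c,x_1).\mathtt{out}(c,m_1)\dots\mathtt{in}(c,x_d).\mathtt{out}(c,m_d).0 .$$

### 2.2 Semantics

A *thread* is a ground process that starts with an input, an output or a replication. A ground process $P$ yields a list of threads $\mathrm{th}(P)$, obtained by evaluating conditionals modulo $\mathsf E$, flattening parallel compositions and dropping $0$. A *configuration* consists of a list of threads and a *frame* $\Phi$, which maps finitely many handles to messages. There are three kinds of steps.

- A thread $\mathtt{in}(c,x).P$ performs $\mathtt{in}(c,M)$, for a recipe $M$ over $\mathrm{dom}(\Phi)$. It is replaced by $\mathrm{th}(P\{M\Phi/x\})$.
- A thread $\mathtt{out}(c,u).P$ performs $\mathtt{out}(c,w)$. It is replaced by $\mathrm{th}(P)$, and $w\mapsto u$ joins the frame.
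- A thread ${!}^{a}_{\vec c,\vec m}P$ performs $\mathtt{sess}(a,\vec c)$, after renaming of $\vec c$ and $\vec m$. It stays in place, and $\mathrm{th}(P)$ is added.

In each case we say that the action *creates* the new threads. An *execution* is a finite sequence of steps, and its *trace* is its sequence of actions. The handles, channels and names introduced by an execution are pairwise distinct, and new for the initial configurations under consideration.

### 2.3 Equivalences

Frames $\Phi$ and $\Psi$ are *statically equivalent*, written $\Phi\sim\Psi$, if they have the same domain and $M\Phi=_{\mathsf E}M'\Phi\iff M\Psi=_{\mathsf E}M'\Psi$ for all recipes $M,M'$ over that domain.

**Definition 2.** We write $A\approx B$ if each execution of either configuration is matched by an execution of the other with the same trace and a statically equivalent final frame. The trace of an unmatched execution is a *witness* of $A\not\approx B$.

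**Definition 3.** A configuration is *action-deterministic* if it cannot reach a configuration in which two threads of the same kind (input, output or replication) act on the same channel.

For such a configuration, a trace determines its execution up to the choice of new names. This choice has no effect on static equivalence.

## 3 Annotated executions

This section reworks the annotated and compressed semantics of [4]. The labels of [4] make successive sessions of a replication depend on each other, whereas we need to delete and reorder sessions freely. We therefore give direct proofs.

### 3.1 Sub-executions

In an execution, the *parent* of an action is the action, if any, that created the thread performing it. An action *depends* on its parent. An input also depends on the outputs whose handles occur in its recipe.

**Lemma 4.** Take a set of actions of an execution $\rho$ that is closed under dependency, and list it so that each action comes after those on which it depends. This list is an execution. In it, each action is performed by the same thread, creates the same threads and outputs the same message as in $\rho$.

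We call such an execution a *sub-execution* of $\rho$. The *skeleton* of a thread or action consists of its kind, its channel and, for a replication, the number of channels announced.

**Definition 5.** Let $\rho$ be an execution of $A$. We say that $B$ *follows* $\rho$ if the threads of $A$ and $B$ have the same set of skeletons, and $B$ has an execution with the trace of $\rho$ such that:

- each action creates the same set of skeletons as in $\rho$;
- the final frame is statically equivalent to that of $\rho$.

**Lemma 6.** Let $A$ and $B$ be action-deterministic. If $B$ follows an execution of $A$, then it follows all its sub-executions.

**Lemma 7.** Let $A$ and $B$ be action-deterministic.

1. If $A\approx B$, then $B$ follows every execution of $A$.
2. If $\mathsf{tr}$ is a witness of $A\not\approx B$, then $B$ fails to follow some execution of $A$ whose trace is a prefix of $\mathsf{tr}$.

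The witness in the second item may come from either side, so it is enough to explore $A$.

### 3.2 Blocks and shapes

To *flush* a list of threads is to execute its leftmost output, in place, until no output remains. The resulting list is the *residue*.

**Definition 8.** A *block execution* of $A$ starts with the *root block*, which flushes the threads of $A$. Each later block starts with an action of an input or replicated thread. As long as the last action has created exactly one thread, and this thread is an input, the block continues with that input. It then flushes the threads created by the last action.

Blocks have *addresses*, and the root has address $\varepsilon$. Consider the residue of the block $p$. Its $i$-th input thread starts the block $p\cdot i$. Its $i$-th replicated thread starts blocks $p\cdot i[\iota]$, one for each copy, where the *identifiers* $\iota$ are arbitrary distinct labels.

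**Lemma 9.** An execution with $n$ actions $\mathtt{sess}$ is a sub-execution of a block execution with $n$ actions $\mathtt{sess}$.

The *site* of an address is obtained by replacing each letter $i[\iota]$ with $i!$. A site ending in a letter $i!$ is a *replication site*, and an address with such a site is a *session*.

The *owner* of a site is its longest prefix that is a replication site. Here and below, a word is a prefix of itself. A nonempty site without owner is *top-level*, and is also an address. If $v$ is a session of site $r$, and $r$ owns $s$, then $v@s$ is the address obtained from $s$ by replacing its prefix $r$ with $v$.

**Definition 10.** A *shape* is a finite set $S$ of sites that contains $\varepsilon$ and is closed under taking prefixes and under decreasing the positive integer in the last letter. A configuration *has shape* $S$ if all addresses in its block executions have their sites in $S$. The parameters of $S$ are as follows.

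- $k$ is the number of top-level sites.
- $K$ is the number of *top-level orders*, that is, enumerations of these sites in which proper prefixes come first. Thus $K=1$ if $k=0$.
- $d_r$ is the number of sites owned by the replication site $r$.
- $\nu$ and $D$ are the largest values of $l$ and of $d_{r_1}+\dots+d_{r_l}$, respectively, where $r_1,\dots,r_l$ are the replication prefixes of a site of $S$.

Every configuration has a shape, since its syntactic size bounds both the length of addresses and the integers in them. A shape can be read off the syntax by resolving each conditional in both ways. If all inputs occur under replication, we may take $k=0$.

**Example 11.** For $L_d$ we have $k=0$, $\nu=1$ and $D=d$. Placing $L_d$ under an outer replication that generates its channel $a$ gives $\nu=2$ and $D=d+1$. Adding in parallel two threads $\mathtt{in}(c_i,x).\mathtt{out}(c_i,u_i).0$ gives $k=K=2$.

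**Definition 12.** A *pattern* over $S$ is a finite set $X$ of nonempty addresses with sites in $S$, closed under nonempty prefixes, together with a strict partial order $\lhd$ that contains the proper prefix order. It is an *$(n,h)$-pattern* if it has at most $n$ sessions and its chains have at most $h$ elements.

The pattern of a block execution consists of its nonempty addresses. Its order is generated by the pairs $p\lhd q$ such that $p$ is a proper prefix of $q$, or a recipe in $q$ uses a handle output in $p$.

An *$(n,h)$-attack* on $(A,B)$ is a block execution of $A$ that has an $(n,h)$-pattern and is not followed by $B$.

A pattern with $n$ sessions has fewer than $h_n=1+k+Dn$ elements. Lemmas 6, 7 and 9 therefore give the following.

**Proposition 13.** Let $A$ and $B$ be action-deterministic, with $A$ of shape $S$. If $A\not\approx B$ has a witness with at most $n$ actions $\mathtt{sess}$, then there is an $(n,h_n)$-attack on $(A,B)$.

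## 4 Scheduling

We now take the choice of the next block away from the attacker.

**Definition 14.** A *schedule* $\sigma$ is a sequence of distinct nonempty addresses, finite unless stated otherwise. An execution *along* $\sigma$ runs the root block and then goes through $\sigma$. At address $p\cdot i$ or $p\cdot i[\iota]$, it runs that block if $p$ has been run and its residue contains the required thread. Otherwise it skips the address.

Up to the naming of new objects, the recipes are the only choice left in such an execution.

**Example 15.** For $L_d$, take $dn$ rounds and one session for each set $\{t_1<\dots<t_d\}$ of rounds. This session plays its $i$-th block in round $t_i$. Given an interleaving of $n$ complete sessions, number its blocks from $1$ to $dn$. Each session occupies a set of $d$ positions, and the corresponding sessions of our schedule reproduce the interleaving. For $d=2$ and $n=10$, one schedule with $190$ sessions thus contains all $654\,729\,075$ interleavings, counted up to renaming of sessions.

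The general construction also handles top-level blocks and nested replications. It saves rounds by letting independent blocks share them.

**Definition 16.** Let $S$ be a shape and $n,h\ge1$. Put $\mu=\lceil n/h\rceil$ and $R=(2\nu+1)h$. The *rounds* are the elements of $\{0,\dots,k\}\times\{1,\dots,R\}$, in lexicographic order. A *timetable* for a replication site $r$ maps the sites owned by $r$ to rounds.

Let $s\in S$ have replication prefixes $r_1,\dots,r_l$, with $l\ge1$. An address of site $s$ is *listed* if its identifiers are pairs $(\tau_1,j_1),\dots,(\tau_l,j_l)$, where $\tau_i$ is a timetable for $r_i$ and the $j_i$ are positive integers such that

$$j_1j_2\cdots j_l\le\mu .$$

The round of this address is $\tau_l(s)$. Let $W_i$ enumerate, by nondecreasing round, the listed addresses whose round has first component $i$. The family $\mathcal U(S,n,h)$ consists of the $K$ schedules

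$$W_0\;s_1\;W_1\;s_2\cdots s_k\;W_k,$$

one for each top-level order $s_1,\dots,s_k$. We write $\mathcal U(S,n)$ for $\mathcal U(S,n,h_n)$.

**Lemma 17.** Each schedule of $\mathcal U(S,n,h)$ has length $k$ if $\nu=0$. Otherwise its length is at most

$$k+|S|\,\big((k+1)R\big)^{D}\,\mu\,(1+\ln\mu)^{\nu-1}.$$

### 4.1 Reachability

**Definition 18.** An *embedding* of a pattern $(X,\lhd)$ in a schedule $\sigma$ is an injection $\varphi$ from $X$ to the addresses of $\sigma$ that preserves sites and the prefix relation, and such that $\varphi(p)$ precedes $\varphi(q)$ whenever $p\lhd q$.

**Lemma 19.** If the pattern of a block execution $\rho$ embeds in $\sigma$, then $\rho$ is a sub-execution of an execution along $\sigma$.

**Lemma 20.** Every $(n,h)$-pattern over $S$ embeds in a schedule of $\mathcal U(S,n,h)$.

*Proof sketch.* We weigh each session by the number of sessions nested in it, and cut the pattern into $R$ antichains of balanced weight. This gives each session a timetable. Sibling sessions with the same timetable are numbered by decreasing weight. Along a chain of nested sessions, the product of these numbers telescopes to at most $\mu$. ∎

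Lemmas 9, 19 and 20 do not need determinism. For any configuration of shape $S$, a message that the attacker can derive with $n$ sessions can therefore be derived along $\mathcal U(S,n)$.

### 4.2 Equivalence

**Definition 21.** For a family $\mathcal F$ of schedules, we write $A\approx_{\mathcal F}B$ if $B$ follows every execution of $A$ along a member of $\mathcal F$.

**Theorem 22.** Let $A$ and $B$ be action-deterministic, with $A$ of shape $S$. Then

$$A\approx B\quad\text{if and only if}\quad A\approx_{\mathcal U(S,n)}B\ \text{ for all } n\ge1 .$$

More precisely:

1. If $A\approx B$, then $A\approx_{\mathcal F}B$ for every family $\mathcal F$.
2. If there is an $(n,h)$-attack on $(A,B)$, then $A\not\approx_{\mathcal U(S,n,h)}B$. This family has $K$ schedules. For $\nu\ge1$ and $h\le n$, their length is $O(nh^{D-1}\log^{\nu-1}n)$.
3. If $A\not\approx B$ has a witness with at most $n$ actions $\mathtt{sess}$, then $A\not\approx_{\mathcal U(S,n)}B$. This family has $K$ schedules of length $O(n^D)$.

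*Proof.* Item 1 follows from Lemma 7. For item 2, Lemmas 20 and 19 make the attack a sub-execution of an execution along $\mathcal U(S,n,h)$. By Lemma 6, $B$ does not follow the latter. Item 3 follows by Proposition 13. The lengths come from Lemma 17, since $\mu\le2n/h$ when $h\le n$, and $\mu=1$ when $h=h_n$ and $\nu\ge1$. ∎

**Corollary 23.** Let $S$ be a shape with $k=0$ and $\nu\ge1$. There is one infinite schedule $\sigma$ such that, for all action-deterministic $A$ and $B$ with $A$ of shape $S$, we have $A\approx B$ if and only if $B$ follows all executions of $A$ along finite prefixes of $\sigma$. A witness with $n\ge1$ sessions is detected within the first $O(n^D)$ addresses.

*Proof.* Concatenate the unique schedules of $\mathcal U(S,1),\mathcal U(S,2),\mathcal U(S,4),\dots$, with their identifiers renamed apart. An embedding in one piece is an embedding in every prefix containing that piece, so the proof of Theorem 22 applies. The bounds on the lengths of the pieces form a geometric sequence. ∎

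## 5 Optimality

Our schedules depend on the shape only. We show that they are essentially the best ones with this property.

**Definition 24.** A family $\mathcal F$ is *$(n,h)$-complete* for $S$ if $A\not\approx_{\mathcal F}B$ holds whenever $A$ and $B$ are action-deterministic, $A$ has shape $S$, and there is an $(n,h)$-attack on $(A,B)$. This is required for every signature and theory.

The lower bounds use only the signature $\{\mathsf{ok}/0,\mathsf f/2\}$, without equations. They rest on the fact that a protocol can force any pattern that has a greatest element.

**Lemma 25.** Let $(X,\lhd)$ be an $(n,h)$-pattern over $S$ with a greatest element. There are action-deterministic configurations $A$ and $B$ of shape $S$ that admit an $(n,h)$-attack, and such that $A\not\approx_{\{\sigma\}}B$ only if $(X,\lhd)$ embeds in $\sigma$.

*Proof sketch.* Each block authenticates its input, its site and the names of its enclosing sessions. The two configurations differ only on an authenticated history that spells out $X$. ∎

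**Theorem 26.** Let $\mathcal F$ be $(n,h)$-complete for a shape $S$.

1. If $h\ge k\ge1$, then $\mathcal F$ has at least $K$ schedules.
2. Suppose that $\nu\ge1$, $n\ge2$ and $(k+D+\nu+2)\lceil\log_2n\rceil^{\nu-1}\le h\le n$. Then the schedules of $\mathcal F$ have total length
$$\Omega\!\left(\frac{n\,h^{D-1}}{(\log n)^{(\nu-1)D}}\right).$$

For $\nu=1$ and $h$ in this range, the optimal total length is therefore $\Theta(nh^{D-1})$. Taking $h=n$ shows that the exponent $D$ of Theorem 22 is exact for every shape.

## 6 Application

### 6.1 Comparison with the reduced semantics

Our technique can be combined with that of [4]. Let $\rho$ be an execution of $A$ with final frame $\Phi$. Call an execution of $A$ *similar* to $\rho$ if it has the same actions, with the same parents and new names, up to two changes: the actions may be reordered, and a recipe $M$ may be replaced by $M'$ when $M\Phi=_{\mathsf E}M'\Phi$.

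**Proposition 27.** Let $A$ and $B$ be action-deterministic. If $B$ follows $\rho$, then it follows every execution similar to $\rho$. Similarity is symmetric.

In Theorem 22, each scheduled execution may thus be replaced by its representative in the reduced semantics. In this sense the theorem checks a subset of the classes checked in [4]. The next proposition shows how many interleavings the reduced semantics needs on its own.

**Proposition 28.** In the empty theory, and for every priority order, the reduced semantics of [4] executes on $L_d$ all

$$\frac{(dn)!}{n!\,(d!)^n}\ \ge\ (n!)^{d-1}$$

interleavings of the blocks of $n$ complete sessions, where sessions are numbered in order of opening.

*Proof.* Fix an interleaving. Feed $\mathsf{ok}$ to its first input, and the most recent handle to each other input. That handle holds a new name, so it is the only recipe for this message. Each block thus depends on the previous one for every choice of recipes. The reduced semantics always authorises such a block. ∎

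Theorem 22 replaces all these interleavings by one schedule of length $O(n^d)$.

### 6.2 Limiting the number of sessions

A symbolic execution along a schedule makes no scheduling choice. It still branches on conditionals, and its constraint systems grow with the number of sessions. Any attack it finds is an attack on the replicated protocol, but may use more than $n$ sessions. One may therefore prefer more schedules with fewer sessions each.

**Theorem 29.** Let $S$ be a shape with $\nu=1$. There is a constant $c$, depending only on $S$, such that the following hold for $n\ge2$.

1. Let $n\le N\le n^D$. The least size of an $(n,h_n)$-complete family whose schedules have at most $N$ sessions each lies between $c^{-n}(n^D/N)^n$ and $c^{n}(n^D/N)^n$.
2. For every $h\ge1$, there is an $(n,h)$-complete family of at most $K(n+1)^{ch^D}$ schedules with at most $n$ sessions each.

By the first item, additional sessions are unavoidable for a family of constant size when $D\ge2$. By the second, polynomially many schedules suffice for each fixed causal depth, with no additional session.

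## 7 Related Work

### 7.1 Classical POR and scheduling

Optimal dynamic POR [2] explores one execution per class of maximal traces of a given system. Randomised schedulers [7] and hitting families [10] use fewer schedules by looking only for bugs that depend on the order of a few events. Their bug depth counts all the events to be ordered, whereas our $h$ only bounds the length of chains. We cover arbitrary orderings of all blocks of $n$ sessions, because we may choose which copies of a role play them.

That additional copies of a process do no harm is a familiar principle of parameterised verification [12]. Schedules organised in rounds appear in that area too [14]. These works concern reachability. For equivalence, the added copies must also be removable from the matching execution, which is the purpose of Lemma 6.

### 7.2 Security applications

The closest work is [4], which builds on constraint differentiation [16]; see [5] for its integration with constraint solving. We take from [4] the model, the comparison of skeletons and the notion of block. Lemmas 4, 7 and 9 and Proposition 27 are variants of its results.

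A footnote in [4] argues that compression cannot be improved without analysing data. Theorem 26(1) confirms this for processes without replication. With replication, Theorem 22 shows that far fewer interleavings suffice once inequivalent traces may share an execution.

The persistent and sleep sets of [6] apply to processes that are not action-deterministic. So does equivalence by session [8], a refinement of trace equivalence that supports symmetry reductions. Such processes are outside our scope. Neither technique adds sessions. Our embeddings already allow sessions to be renamed, so Theorem 29(1) with $N=n$ shows that symmetry cannot replace additional sessions in a method based on shapes.

Millen [15] designed a protocol whose attack requires overlapping sessions. Lemma 25 is in the same spirit, for arbitrary patterns with a greatest element.

### 7.3 Relationship with universal objects

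An interleaving of two-block sessions in which all first blocks come first is a permutation. In this case, Example 15 and the simplest form of our counting argument correspond to the quadratic upper and lower bounds of Arratia [3] for superpatterns; see [11] for a survey. Ranking subtrees by size is a standard device for universal trees [13], and grouping events by depth is the Foata normal form of trace theory. To our knowledge, the use of universal schedules for trace equivalence is new, as are the matching bounds for arbitrary shapes and causal depths.

## 8 Conclusion

For action-deterministic processes, attacks with $n$ sessions can be detected along a constant number of schedules of polynomial length, and along one schedule when all inputs are replicated. Among methods that look only at the shape of a process, this number is optimal and the length is nearly so.

We have not implemented the technique. The best point on the trade-off of Theorem 29 will depend on the solver, and has to be found experimentally. Two theoretical questions remain: closing the logarithmic gap for nested replications, and finding out how much an analysis of messages can shorten the schedules.

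## References

1. M. Abadi and C. Fournet. Mobile values, new names, and secure communication. *POPL*, 2001.
2. P. A. Abdulla, S. Aronis, B. Jonsson and K. Sagonas. Optimal dynamic partial order reduction. *POPL*, 2014.
3. R. Arratia. On the Stanley–Wilf conjecture for the number of permutations avoiding a given pattern. *Electronic Journal of Combinatorics* 6, 1999.
4. D. Baelde, S. Delaune and L. Hirschi. Partial order reduction for security protocols. *CONCUR*, 2015. arXiv:1504.04768.
5. D. Baelde, S. Delaune and L. Hirschi. A reduced semantics for deciding trace equivalence. *Logical Methods in Computer Science*, 2017. arXiv:1704.08540.
6. D. Baelde, S. Delaune and L. Hirschi. POR for security protocol equivalences: beyond action-determinism. *ESORICS*, 2018. arXiv:1804.03650.
7. S. Burckhardt, P. Kothari, M. Musuvathi and S. Nagarakatte. A randomized scheduler with probabilistic guarantees of finding bugs. *ASPLOS*, 2010.
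8. V. Cheval, S. Kremer and I. Rakotonirina. Exploiting symmetries when proving equivalence properties for security protocols. *CCS*, 2019.
9. V. Cheval, S. Kremer and I. Rakotonirina. DeepSec: deciding equivalence properties for security protocols – improved theory and practice. *TheoretiCS*, 2024. arXiv:2211.03225.
10. D. Chistikov, R. Majumdar and F. Niksic. Hitting families of schedules for asynchronous programs. *CAV*, 2016. arXiv:1602.03755.
11. M. Engen and V. Vatter. Containing all permutations. *American Mathematical Monthly*, 2021. arXiv:1810.08252.
12. J. Esparza, P. Ganty and R. Majumdar. Parameterized verification of asynchronous shared-memory systems. *CAV*, 2013.
13. M. K. Gol'dberg and E. M. Livshits. On minimal universal trees. *Mathematical Notes* 4, 1968.
14. S. La Torre, P. Madhusudan and G. Parlato. Model-checking parameterized concurrent programs using linear interfaces. *CAV*, 2010.
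15. J. K. Millen. A necessarily parallel attack. *Workshop on Formal Methods and Security Protocols*, 1999.
16. S. Mödersheim, L. Viganò and D. Basin. Constraint differentiation: search-space reduction for the constraint-based analysis of security protocols. *Journal of Computer Security* 18(4), 2010.

## A Annotated executions

**Proof of Lemma 4.** We argue by induction along the list. Let $\alpha$ be the next action, performed in $\rho$ by a thread $T$. Either $T$ is initial, or the parent of $\alpha$ has been replayed and has created it.

The thread $T$ is still present, because a replicated thread never disappears and any other thread performs a single action in $\rho$. If $\alpha$ is an input, the handles of its recipe are already bound, to the same messages as in $\rho$. Hence $T$ can perform $\alpha$ with the same effect. ∎

**Proof of Lemma 6.** Consider an execution of an action-deterministic configuration, and an action $\alpha$ performed by a thread $T$. Between the appearance of $T$ and $\alpha$, no action creates another thread with the skeleton of $T$, since the two threads would coexist. So the parent of $\alpha$ is the last earlier action that creates this skeleton, and $\alpha$ has no parent if there is no such action.

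Let $\eta$ be the execution by which $B$ follows $\rho$. By this observation, actions have the same parents in $\eta$ and $\rho$. They also have the same recipes, and hence the same dependencies. A list of actions that defines a sub-execution of $\rho$ therefore defines one of $\eta$.

By Lemma 4, these two sub-executions create the same skeletons. Their frames are restrictions of statically equivalent frames to the same domain, so they are statically equivalent. ∎

**Proof of Lemma 7.** Write $\mathrm{en}(C)$ for the set of skeletons of the threads of a configuration $C$. A thread can perform any action with its skeleton, provided that any recipe uses only bound handles. Thanks to $\mathsf{ok}$, there is always such an action. So $\mathrm{en}(C)$ is the set of skeletons of the actions that $C$ can perform.

If $C$ is action-deterministic and performs $\alpha$ to reach $C'$, then

$$\mathrm{en}(C')=E\uplus\{\text{skeletons created by }\alpha\}.\tag{$*$}$$

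Here $E$ is $\mathrm{en}(C)$ if $\alpha$ is a $\mathtt{sess}$ action, and is $\mathrm{en}(C)$ without the skeleton of $\alpha$ otherwise.

1. Suppose $A\approx B$. The two configurations have the same traces, and a trace determines its execution up to new names. After any trace, they therefore have statically equivalent frames and equal sets $\mathrm{en}$. By $(*)$, each action creates the same skeletons on both sides.

2. Suppose that $B$ follows all executions of $A$ whose traces are prefixes of $\mathsf{tr}$. If $\mathsf{tr}$ is a trace of $B$, then it is a trace of $A$, by induction on its prefixes. Indeed, after a common prefix, the frames have the same domain and the sets $\mathrm{en}$ agree by $(*)$, so $A$ can perform the next action. Thus $\mathsf{tr}$ is a trace of $A$ in every case. Both sides then execute it with statically equivalent frames, so it is not a witness. ∎

**Proof of Lemma 9.** Call an input thread *focused* if it is the only thread created by an input or $\mathtt{sess}$ action. Extend the given execution by performing pending outputs and pending focused inputs, the latter with recipe $\mathsf{ok}$, until none remains. This terminates because no replication is unfolded.

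We group the actions as follows. An output or a focused input joins the group of its parent, and outputs without parent go to the root group. Every other action starts a new group. Since nothing is pending, each group consists of exactly the actions of a block. In each group, the non-output actions occur before the outputs.

List the root group first, and then the others according to the position of their last non-output action. Inside a group, use the order prescribed by Definition 8. This respects dependencies inside groups, and dependencies on the root group.

Suppose that an action $\alpha'$ of a group $G'$ depends on an action $\alpha$ of another non-root group $G$. Then $\alpha$ is an output of $G$ or its last non-output action, and $\alpha'$ is not an output. Since $\alpha$ occurs before $\alpha'$, the group $G$ is listed before $G'$.

By Lemma 4, the list is an execution, and it is a block execution by construction. The original actions are closed under dependency, and their original order respects it. They therefore form a sub-execution. ∎

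## B Scheduling

**Proof of Lemma 17.** Consider a site with replication prefixes $r_1,\dots,r_l$. There are at most $((k+1)R)^D$ choices of timetables. The number of choices of $j_1,\dots,j_l$ is at most

$$\sum_{j_1,\dots,j_{l-1}\le\mu}\frac{\mu}{j_1\cdots j_{l-1}}\le\mu(1+\ln\mu)^{l-1}.$$

We sum over sites and add the $k$ top-level addresses. ∎

**Proof of Lemma 19.** Let $\varphi$ be the embedding. We run the root block as in $\rho$ and then go through $\sigma$. At an address $\varphi(p)$, we replay the block $p$ of $\rho$, with its recipes, handles, channels and names. At any other address that is not skipped, we use the recipe $\mathsf{ok}$, and handles, channels and names that do not occur in $\rho$.

We check by induction that each replay is possible, and has the same outputs and residue as in $\rho$. Let $p$ extend $p'$ by one letter, and put $\varphi(\varepsilon)=\varepsilon$. The block $p'$ has been replayed at $\varphi(p')$, with the same residue. Since $\varphi$ preserves sites and prefixes, $\varphi(p)$ designates the same thread of this residue as $p$ does.

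That thread is still present: either it is replicated, or $\varphi(p)$ is the only address that consumes it. Each handle used in $p$ comes from the initial frame, the root block or a block $q\lhd p$. It is therefore already bound to the same message as in $\rho$, and the block behaves as in $\rho$.

The replayed actions are closed under dependency. Listing them in the order of $\rho$ gives back $\rho$. ∎

**Proof of Lemma 20.** Let $(X,\lhd)$ be an $(n,h)$-pattern. The *depth* of $p\in X$ is the size of the longest chain ending in $p$. It lies between $1$ and $h$, and increases strictly along $\lhd$. Call $p$ *replicated* if it is not top-level.

*Batches.* The weight $|v|$ of a session $v\in X$ is the number of sessions of $X$ that have $v$ as a prefix. Other addresses have weight $0$. The total weight is at most $\nu n$.

For each depth, we partition the replicated addresses of that depth into *batches*. We start from singletons, and merge two batches as long as there are two whose total weight is at most $\mu$. In the end, each batch is a singleton or has weight at most $\mu$. Moreover, at most one batch of each depth has weight at most $\mu/2$. The number of batches is therefore at most

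$$h+2\nu n/\mu\le R .$$

Number the batches by nondecreasing depth, and let $\mathrm{bat}(p)$ be the number of the batch of $p$.

*Rounds.* List the top-level addresses of $X$ by nondecreasing depth, followed by the other top-level sites by nondecreasing length. Since $X$ is closed under nonempty prefixes, this is a top-level order $s_1,\dots,s_k$. Let $\sigma$ be its schedule.

For replicated $p$, let $\mathrm{seg}(p)$ be the number of top-level addresses of $X$ whose depth is smaller than that of $p$. Put $\mathrm{round}(p)=(\mathrm{seg}(p),\mathrm{bat}(p))$.

*Identifiers.* Let $v\in X$ be a session of site $r$. For $s$ owned by $r$, put $\tau_v(s)=\mathrm{round}(v@s)$ if $v@s\in X$, and $\tau_v(s)=(0,1)$ otherwise.

Call two sessions *twins* if they differ at most in their last identifier and have the same timetable. Twins lie in the same batch, because $\tau_v(r)=\mathrm{round}(v)$. Number each class of twins $1,2,\dots$ by nonincreasing weight, and let $j_v$ be the number of $v$. The class of $v$ then has weight at least $j_v|v|$.

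Let $\varphi(p)$ be obtained from $p$ by replacing, for each session $v$ that is a prefix of $p$, the last identifier of $v$ with $(\tau_v,j_v)$. This map preserves sites and prefixes. It is injective, since sessions that differ only in their last identifier receive different pairs.

*The images are listed.* Let $v_1,\dots,v_l$ be the sessions that are prefixes of a replicated address $p$, shortest first. If all $j_{v_i}$ equal $1$, their product is at most $\mu$.

Otherwise, let $b$ be the least index with $j_{v_b}\ge2$. The batch of $v_b$ is not a singleton, so $j_{v_b}|v_b|\le\mu$. For $i>b$, the twins of $v_i$ all extend $v_{i-1}$ and have disjoint sets of extensions, so $j_{v_i}|v_i|\le|v_{i-1}|$. Multiplying these inequalities gives

$$j_{v_1}\cdots j_{v_l}\le\mu/|v_l|\le\mu .$$

Hence $\varphi(p)$ is listed. Its round is $\mathrm{round}(p)$, by definition of $\tau_{v_l}$.

*The order is respected.* Let $p\lhd q$, so that $p$ has smaller depth than $q$.

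- If both are top-level, $p$ precedes $q$ by the choice of the top-level order.
- If both are replicated, then $\mathrm{seg}(p)\le\mathrm{seg}(q)$ and $\mathrm{bat}(p)<\mathrm{bat}(q)$.
- If $p=s_i$ and $q$ is replicated, then $s_1,\dots,s_i$ all have smaller depth than $q$, so $\mathrm{seg}(q)\ge i$.
- If $p$ is replicated and $q=s_i$, then all addresses counted in $\mathrm{seg}(p)$ precede $s_i$, so $\mathrm{seg}(p)<i$.

In each case, $\varphi(p)$ precedes $\varphi(q)$ in $\sigma$. ∎

## C Optimality

### C.1 Forcing a pattern

**Proof of Lemma 25.** Let $z$ be the greatest element of $X$. We encode tuples by $\langle\rangle=\mathsf{ok}$ and $\langle u_1,u_2,\dots\rangle=\mathsf f(u_1,\langle u_2,\dots\rangle)$. We fix an injective coding $\ulcorner\cdot\urcorner$ of $S\cup X$ by terms over $\mathsf{ok}$ and $\mathsf f$, and a name $\kappa$.

*The configurations.* Take a channel $c_s$ for each nonempty $s\in S$. For each replication site $r$, take a channel $a_r$ and a name $m_r$. For any other nonempty site $s$, let $m_s$ be the name of its owner, or $\mathsf{ok}$ if $s$ is top-level. Let $\vec m_s$ list the names $m_r$ of the replication prefixes $r$ of $s$.

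Take a variable $y_v$ for each session $v$ of $X$, and let $\mathtt{in}(c_s,\vec y)$ abbreviate successive inputs of all these variables. From the leaves of $S$ upwards, define

$$P_s=\mathtt{in}(c_s,\vec y).\,\mathtt{in}(c_s,x).\,\mathtt{out}(c_s,m_s).\,\mathtt{out}\big(c_s,\mathsf f(\kappa,\langle\ulcorner s\urcorner,\langle\vec m_s\rangle,x\rangle)\big).\,Q_s,$$

$$Q_s=\prod_{s\cdot i\in S}P_{s\cdot i}\ \ \Big|\ \prod_{r=s\cdot i!\in S}{!}^{a_r}_{\vec c_r,\,m_r}P_r .$$

The products are parallel compositions by increasing $i$. The list $\vec c_r$ contains $c_s$ and all channels $a_{s\cdot i!}$, for every site $s$ owned by $r$. Let $B$ consist of $\mathrm{th}(Q_\varepsilon)$ and the empty frame.

For $p\in X$, let $\vec y_p$ list the variables $y_v$ of the sessions $v$ that are prefixes of $p$. By induction on $\lhd$, define

$$\mathit{msg}_p=\langle\ulcorner p\urcorner,\mathit{tag}_{q_1},\dots,\mathit{tag}_{q_j}\rangle,\qquad \mathit{tag}_p=\mathsf f(\kappa,\langle\ulcorner\mathrm{site}(p)\urcorner,\langle\vec y_p\rangle,\mathit{msg}_p\rangle),$$

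where $q_1,\dots,q_j$ are the addresses $q\lhd p$. Let $u$ be $\mathit{msg}_z$ with $y_v$ replaced by $m_{\mathrm{site}(v)}$ for each session $v$ that is a prefix of $z$.

We obtain $A$ from $B$ by one change. In $P_s$ for $s=\mathrm{site}(z)$, the continuation $Q_s$ becomes

$$\mathtt{if}\ x=u\ \mathtt{then}\ \mathtt{out}(c_s,\mathsf{ok}).Q_s\ \mathtt{else}\ Q_s .$$

In both configurations, a block of site $s$ leaves an instance of $\mathrm{th}(Q_s)$ as its residue, so both have shape $S$. Each instance of a channel $c_s$ serves a single sequential block, and each instance of $a_r$ a single replicated thread. So both are action-deterministic. They take the same steps, with the same frames, until the test succeeds.

*The attack.* Run the blocks of $X$ in an order extending $\lhd$, and let $\theta$ map each $y_v$ to the name created by the session $v$. Give the block $p$ the message $\mathit{msg}_p\theta$ for $x$. This message is built from outputs of the blocks $q\lhd p$, and makes $p$ output $\mathit{tag}_p\theta$.

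In the block $z$, give $y_v\theta$ for each $y_v$ such that $v$ is not a prefix of $z$. This name was output by the block $v\lhd z$. Give $\mathsf{ok}$ to all remaining inputs.

The test succeeds in $z$, and $A$ creates an output thread that $B$ does not create. The pattern of this execution is $(X,\lhd)$, so it is an $(n,h)$-attack.

*Every attack contains the pattern.* Frames contain only $\mathsf{ok}$, session names and terms $\mathsf f(\kappa,\cdot)$. As there are no equations, we have three facts about the messages derivable by recipes:

- $\kappa$ is not derivable;
- a derivable term $\mathsf f(\kappa,\cdot)$ belongs to the frame;
- if $\mathsf f(u_1,u_2)$ is derivable and $u_1\ne\kappa$, then $u_1$ and $u_2$ are derivable.

Consider an execution of $A$ along $\sigma$ that $B$ does not follow. The test succeeds in some block $z'$. If $v$ is a prefix of $z$, let $y_v\theta$ be the name created by the prefix of $z'$ that has the site of $v$. Otherwise, let $y_v\theta$ be the message received for $y_v$ in $z'$.

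Say that an executed block *realises* $p\in X$ if it has the site of $p$, the names of its enclosing sessions are $\vec y_p\theta$, and it has received $\mathit{msg}_p\theta$ for $x$. A site and such a list of names determine an address, so at most one block realises $p$. Since $\mathit{msg}_p$ starts with $\ulcorner p\urcorner$, a block realises at most one element of $X$.

The block $z'$ realises $z$. Suppose that a block realises $p$, and let $q\lhd p$. No component of the tuple $\mathit{msg}_p\theta$ is $\kappa$. By the facts above, $\mathit{tag}_q\theta$ was in the frame before this block started. It was output by an earlier block, which realises $q$.

As $z$ is the greatest element, every $p\in X$ is thus realised by a unique block $\varphi(p)$. The map $\varphi$ is injective, preserves sites and respects $\lhd$. If $p$ is a prefix of $q$, then the prefix of $\varphi(q)$ of the same length has the site of $p$ and the names $\vec y_p\theta$, so it is $\varphi(p)$. Hence $\varphi$ is an embedding in $\sigma$. ∎

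### C.2 Counting patterns

Let $\nu\ge1$. Let $r_1,\dots,r_l$ be the replication prefixes of a site that attains $D$, shortest first, and write $d_i=d_{r_i}$.

Fix positive integers $g$, $t$ and $b$. Take a forest with levels $V_1,\dots,V_l$, with $g$ roots, in which each node outside $V_l$ has $t$ children. Put $n_i=|V_i|=gt^{i-1}$ and $n_0=0$. A node of $V_i$ stands for one session of site $r_i$ if $i<l$, and for $b$ sessions of site $r_l$ if $i=l$. These sessions are nested as in the forest.

Choose an ordering $\pi_s$ of $V_i$ for each $i$ and each site $s$ owned by $r_i$. The pattern $X_\pi$ consists of the following successive layers.

1. The top-level prefixes of $r_1$ come first, one per layer, shortest first.
2. We then go through $i=1,\dots,l$, through the sites $s$ owned by $r_i$ by nondecreasing length, and through the nodes of $V_i$ in the order $\pi_s$. Each step gives a layer, made of the addresses $v@s$ for the sessions $v$ of that node.
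3. The last layer is one further session of site $r_1$.

We put $p\lhd q$ when $p$ lies in an earlier layer than $q$. This pattern has a greatest element, at most $(l+1)bn_l$ sessions, and at most $(k+D+1)n_l$ layers.

**Lemma 30.** Suppose that every $X_\pi$ embeds in a member of a finite family $\mathcal F$. Let $N$ be the total number of entries of site $r_l$ in the schedules of $\mathcal F$. Then

$$N^{1+(l-1)/t}\ge b\,(g/3)^D .$$

*Proof.* Entries of different schedules are regarded as distinct. For an entry $e$ of site $r_i$, let $\omega(e)$ be the number of entries of site $r_l$ in the same schedule that have $e$ as a prefix. We only consider entries with $\omega(e)\ge1$. There are at most $N$ of them for each $i$.

An *$i$-placement* is an injection $\psi$ from $V_1\cup\dots\cup V_i$ to such entries of one schedule. It must send $V_j$ to entries of site $r_j$, and each child to an extension of the image of its parent. Its *mass* is

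$$\prod_{v\in V_i}\frac{\omega(\psi(v))}{\omega(\psi(\mathrm{parent}(v)))},$$

where the denominator is read as $N$ if $i=1$.

The $i$-placements have total mass at most $N^{n_{i-1}}$. For $i=1$, this holds because the values of $\omega$ on entries of site $r_1$ add up to at most $N$. For $i>1$, an $(i-1)$-placement is determined by its values on $V_{i-1}$, so there are at most $N^{n_{i-1}}$ of them. The extensions of each have total mass at most $1$. Indeed, for an entry $e$ of site $r_{i-1}$, the values of $\omega$ on the entries of site $r_i$ that extend $e$ add up to at most $\omega(e)$.

Say that an $i$-placement $\psi$ *fits* if, for each $s$ owned by $r_i$, the addresses $\psi(v)@s$ with $v\in V_i$ occur in its schedule in the order $\pi_s$. There are $(n_i!)^{d_i}$ choices of these orderings, and $\psi$ fits for at most one of them. For each $i$ separately, we can therefore choose the orderings so that the fitting $i$-placements have total mass at most

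$$N^{n_{i-1}}/(n_i!)^{d_i}.\tag{$**$}$$

Take an embedding of the resulting pattern $X_\pi$. Selecting one of the $b$ sessions of each node of $V_l$ gives $b^{n_l}$ distinct fitting $l$-placements. For $i<l$, they all restrict to the same fitting $i$-placement.

Let $G_i$ be the geometric mean of $\omega$ on the image of $V_i$, and let $G_0=N$. We have $G_l=1$ for every selection. All parents have equally many children, so each of our $i$-placements has mass $(G_i/G_{i-1})^{n_i}$. From $(**)$ and $(n_i!)^{1/n_i}\ge n_i/3\ge g/3$, we obtain

$$\frac{G_{i-1}}{G_i}\ge(g/3)^{d_i}N^{-n_{i-1}/n_i}\quad(i<l),\qquad\frac{G_{l-1}}{G_l}\ge b\,(g/3)^{d_l}N^{-n_{l-1}/n_l}.$$

The left-hand sides multiply to $N$. The ratio $n_{i-1}/n_i$ is $0$ for $i=1$ and $1/t$ otherwise, which gives the claim. ∎

**Proof of Theorem 26.** By Lemma 25, every $(n,h)$-pattern with a greatest element embeds in a member of $\mathcal F$.

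1. Each top-level order, seen as a chain, is such a pattern. Embeddings fix top-level addresses, so different orders need different schedules.

2. We may assume that $\mathcal F$ is finite. Put
$$C=k+D+\nu+2,\qquad t=\lceil\log_2n\rceil,\qquad g=\lfloor h/(Ct^{l-1})\rfloor,\qquad b=\lfloor n/h\rfloor .$$
Then $g,b\ge1$ and $Cn_l\le h$. Each $X_\pi$ has at most $h$ layers and at most $bh\le n$ sessions, so Lemma 30 applies. If $N\ge n^D$, the claim holds since $h\le n$. Otherwise $N^{(l-1)/t}\le2^{D(l-1)}$, and
$$N\ge2^{-D(l-1)}\cdot\frac{n}{2h}\cdot\Big(\frac{h}{6Ct^{l-1}}\Big)^{D}.$$
This proves the claim, since $l\le\nu$ and the total length is at least $N$. ∎

## D Application

**Proof of Proposition 27.** Let $\rho'$ be similar to $\rho$. Threads that are equal modulo $\mathsf E$ take the same branches. By induction along $\rho'$, each action therefore has the same effect as in $\rho$, modulo $\mathsf E$. For an input with recipe $M'$, the handles of $M'$ already have their values in $\Phi$, and $M'\Phi=_{\mathsf E}M\Phi$. The two final frames are thus equal modulo $\mathsf E$, which gives symmetry.

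Suppose that $B$ follows $\rho$ by an execution $\eta$ with final frame $\Psi$. Since $\Phi\sim\Psi$, we have $M\Psi=_{\mathsf E}M'\Psi$ for each replaced recipe. By the proof of Lemma 6, actions have the same parents in $\eta$ as in $\rho$, and hence as in $\rho'$.

The induction of Lemma 4, read modulo $\mathsf E$, now shows that $B$ executes the trace of $\rho'$, with each action having the same effect as in $\eta$. So $B$ follows $\rho'$. ∎

**Proof of Theorem 29.** By Lemmas 19 and 6, a family in which every $(n,h)$-pattern embeds is $(n,h)$-complete. To *restrict* a schedule to a set of sessions is to keep only the top-level addresses and the addresses that extend these sessions.

*Item 1, upper bound.* A schedule of $\mathcal U(S,n)$ has $O(n^D)$ sessions. Partition them into $J=O(n^{D+1}/N)$ parts of size at most $\lfloor N/n\rfloor$. Restrict the schedule to each union of at most $n$ parts. This gives, in all, at most

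$$K\binom{J+n}{n}\le K\big(3(J+n)/n\big)^n\le(c\,n^D/N)^n$$

schedules, with at most $N$ sessions each. An embedding given by Lemma 20 meets at most $n$ sessions, so its image survives in one of these restrictions.

*Item 1, lower bound.* Take the patterns $X_\pi$ of Appendix C.2 with $l=b=1$ and $g=n-1$. They have $n$ sessions, so by Lemma 25 each embeds in a member of the complete family $\mathcal F$. Hence each of the $((n-1)!)^D$ choices of $\pi$ has a fitting $1$-placement. There are at most $|\mathcal F|N^{n-1}$ placements, and each fits for at most one choice. Therefore

$$|\mathcal F|\ge\frac{((n-1)!)^D}{N^{n-1}}\ge6^{-Dn}\,(n^D/N)^n .$$

*Item 2.* In Definition 16, the replication sites have in total $T\le|S|\,(3(k+1)h)^D$ timetables. Consider the functions $f$ from timetables to natural numbers whose values add up to at most $n$. For each $f$, restrict each schedule of $\mathcal U(S,n,h)$ to the sessions whose identifier $(\tau,j)$ satisfies $j\le f(\tau)$. This gives at most $K(n+1)^T$ schedules, with at most $n$ sessions each.

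Since $\nu=1$, sessions with the same timetable are twins in the proof of Lemma 20, and they are numbered consecutively from $1$. The image of the embedding therefore survives when $f(\tau)$ is the number of sessions with timetable $\tau$. ∎
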